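# $\mathcal M$-Decomposability along Subspaces, Complex Planks, and Applications to Clustering and Chi-Square Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chia and Nakano proved that pseudo-volume, computed from the covariance determinant, is subadditive over the mixture components of an elliptical unimodal density with finite second moments. We ask when this remains true if only the $k$ smallest covariance eigenvalues are kept. In $\mathbb C^d$, it does exactly when $k\in\{1,d-1,d\}$. In $\mathbb R^d$, it does for $k\in\{1,d-2,d-1,d\}$ and fails for $3\le k\le d-3$. The real case $k=2$, $d\ge5$ is left open.

The main step is a sharp volume form of Ball's complex plank theorem: complex planks whose squared radii sum to $s\le1$ leave uncovered at least a fraction $(1-s)^d$ of the unit ball. We also prove a comparison theorem for complex cylinders. It shows that nonnegative Hermitian forms in a centred circular complex Gaussian vector satisfy $\Pr(Q_i>t_i\text{ for all }i)\ge\prod_i\Pr(Q_i>t_i)$, whatever the covariance. The same inequality follows for multivariate chi-square distributions with even degrees of freedom. The comparison theorem also yields the complex version of the Mallat–Zeitouni conjecture.

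## 1. Introduction

Chia and Nakano (2008) measure the scatter of a density $f$ on $\mathbb R^d$ by its *pseudo-volume* $|\Sigma_f|^{1/2}$, where $\Sigma_f$ is the covariance matrix. They call $f$ *$\mathcal M$-undecomposable* if every representation $f=\alpha_1g_1+\dots+\alpha_mg_m$ as a mixture of densities satisfies

$$|\Sigma_f|^{1/2}\le|\Sigma_{g_1}|^{1/2}+\dots+|\Sigma_{g_m}|^{1/2}.\tag{1}$$

Their main theorem establishes Eq (1) for elliptical unimodal densities with finite second moments. At the population level, a procedure that splits only when the total pseudo-volume drops will therefore never break up such a cluster.

In subspace clustering (Bradley and Mangasarian, 2000), each cluster lies near its own affine subspace, and only its thin directions are scored. It is then natural to keep the $k$ smallest eigenvalues of each covariance matrix. This changes the geometry. A component now corresponds to a cylinder, and the cylinders may point in different directions. The analogue of Eq (1) depends on how much they are forced to overlap.

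In this paper, we determine the orders $k$ for which that analogue holds (Theorem 2.3). The answer is complete over $\mathbb C$, and complete over $\mathbb R$ except for $k=2$, $d\ge5$. For complex Gaussian densities we also find the best dimension-free constant at every order (Theorem 2.4). These results rest on two inequalities, Theorems 2.1 and 2.2, which are our main contribution.

The first concerns *planks*, that is, neighbourhoods of hyperplanes. Bang (1951) proved that real planks covering the unit ball have total width at least 2. Ball (2001) proved that centred complex planks covering it have squared radii summing to at least 1. Glazyrin, Karasev and Polyanskii (2024) extended this to shifted planks and to neighbourhoods of algebraic hypersurfaces. These theorems produce one uncovered point. The sharp uncovered volume for real planks, asked for by K. Bezdek, is due to Bakaev and Polyanskii (2026). Theorem 2.1 gives the sharp uncovered volume in the complex case, hypersurfaces included. Coverings by real cylinders were studied by Bezdek and Litvak (2009), and Kadets (2004) showed that the natural analogue of Ball's theorem fails for three-dimensional bases.

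The second concerns dependence. For a centred real Gaussian vector, Šidák (1967) and Khatri (1967) bounded $\Pr(|X_i|\le t_i\text{ for all }i)$ below by the product of the marginal probabilities. Royen (2014) extended this to symmetric convex sets. The corresponding bound for the events $|X_i|>t_i$ holds under special correlation structures (Khatri, 1967), but is false in general (Šidák, 1971). For complex Gaussians, Arias-de-Reyna (1998) proved the moment inequality $E\prod|X_i|^2\ge\prod E|X_i|^2$. Theorem 2.2 shows that in the complex case the upper-tail bound itself holds, for every covariance matrix and all nonnegative Hermitian forms. We know of no earlier proof of this fact.

Both proofs count polynomials with prescribed zeros and then locate their Gaussian mass. High-order vanishing is known to create a "forbidden region" in the theory of partial Bergman kernels; see Shiffman and Zelditch (2004) and Ross and Singer (2017). Bounding a dimension by a volume is the idea behind the holomorphic Morse inequalities of Demailly (1985). We borrow these ideas and prove the elementary versions that we need.

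Section 2 develops the theory, and Section 3 gives three applications. The applications use only the statements of Theorem 2.2 and Lemma 2.2, so they can be read first.

## 2. $\mathcal M$-Decomposability along Subspaces

### 2.1. Extensions from the Full Pseudo-Volume

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and put $\beta=1$ or $\beta=2$ respectively. We write $\langle x,u\rangle=u^*x$. A density $g$ on $\mathbb K^d$ with finite second moments has mean $\mu_g$ and covariance matrix $\Sigma_g=E_g(x-\mu_g)(x-\mu_g)^*$.

**Definition 2.1 (Pseudo-Volume of Order $k$).** Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma_g$. For $1\le k\le d$, put

$$V_k(g)=(\lambda_1\cdots\lambda_k)^{\beta/2}.$$

A density $f$ is *$\mathcal M$-undecomposable of order $k$* if $V_k(f)\le\sum_iV_k(g_i)$ for every finite mixture representation $f=\sum_i\alpha_ig_i$ with positive weights.

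The exponent gives $V_k$ the units of volume in $\mathbb K^k$. The case $\mathbb K=\mathbb R$, $k=d$ is Eq (1).

A density is *elliptical unimodal* if it is a non-increasing function of $(x-\mu)^*\Sigma^{-1}(x-\mu)$ for some $\mu$ and some positive definite $\Sigma$. It is *spherical unimodal* if we can take $\mu=0$ and $\Sigma=I$. By its level sets, a spherical unimodal density is a mixture of uniform densities on centred balls.

One example is the standard complex Gaussian density $\pi^{-d}e^{-|z|^2}$. A *complex Gaussian* vector will always mean a complex affine image of a standard one, so circularity is assumed throughout.

**Definition 2.2 (Cylinders).** A *$k$-cylinder* is a set

$$\{x\in\mathbb K^d:(Bx-a)^*M(Bx-a)<1\},$$

where $B$ is a $k\times d$ matrix with orthonormal rows and $M$ is positive definite. Its *size* is the volume of its base $\{y\in\mathbb K^k:y^*My<1\}$. It is *central* if $a=0$ and $M$ is scalar. A 1-cylinder is a *plank*.

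The pair $(k,d)$ has the *covering property* if finitely many $k$-cylinders never cover more of a centred ball than one central $k$-cylinder of the same total size.

### 2.2. Spherical Uniform Densities

Let $\mathbb B$ denote the unit ball. If $Z$ is uniform on $\mathbb B\subset\mathbb C^d$, then polar coordinates show that $(|Z_1|^2,\dots,|Z_d|^2)$ is uniform on the simplex

$$\Delta=\{x\in[0,\infty)^d:x_1+\dots+x_d\le1\}.$$

**Theorem 2.1 (Inequality on Complex Planks).** *Let $F_1,\dots,F_m$ be non-constant polynomials on $\mathbb C^d$, and let $r_1,\dots,r_m>0$ satisfy $s=\sum_ir_i^2\deg F_i\le1$. If $Z$ is uniform on $\mathbb B$, then*

$$\Pr\big(\operatorname{dist}(Z,\{F_i=0\})\ge r_i\text{ for all }i\big)\ge(1-s)^d.$$

*Equality holds when $m\le d$ and $F_i(z)=z_i$. In particular, $(1,d)$ has the covering property over $\mathbb C$.*

The proof uses densities built from polynomials. For a positive integer $N$, let

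$$d\nu_N=(N/\pi)^de^{-N|z|^2}\,dz.$$

Let $\mathcal P_N\subset L^2(\nu_N)$ be the space of holomorphic polynomials of degree at most $N$. Its dimension is $D_N=\binom{N+d}{d}$. For a subspace $U\subseteq\mathcal P_N$ with orthonormal basis $(p_b)$, define

$$\rho_U(z)=\frac1{D_N}\Big(\frac N\pi\Big)^de^{-N|z|^2}\sum_b|p_b(z)|^2 .$$

We write $\operatorname{Poi}(t)$ for a Poisson variable with mean $t$, and use the multi-index notation $\ell^{\mathbf n}=\prod_j\ell_j^{n_j}$.

**Lemma 2.1 (Densities of Polynomial Subspaces).**

*(a) We have $\int\rho_U=\dim U/D_N$ and $\rho_U\le d!/\pi^d$. If $U'\subseteq U$, then $\rho_{U'}\le\rho_U$. As $N\to\infty$, $\rho_{\mathcal P_N}$ converges in $L^1$ to the uniform density on $\mathbb B$.*

*(b) If every member of $U$ vanishes to order at least $Nr^2$ at a point $a$, then*

$$\rho_U(z)\le\frac{d!}{\pi^d}\Pr\big(\operatorname{Poi}(N|z-a|^2)\ge Nr^2\big).$$

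*(c) Let $\ell_j(z)=\langle z,u_j\rangle-a_j$ for $j\le k$, with $u_1,\dots,u_k$ orthonormal. Suppose that $U$ lies in the ideal generated by $\{\ell^{\mathbf n}:\mathbf n\in\mathcal N\}$, where $\mathcal N\subseteq\{0,\dots,N\}^k$. For $\delta>0$, put*

$$G=\bigcup_{\mathbf n\in\mathcal N}\big\{z:|\ell_j(z)|^2\ge n_j/N-\delta\text{ for all }j\le k\big\}.$$

*Then $\int_{G^c}\rho_U\le 2k/(N\delta^2)$.*

We defer the proof of the lemma to Section 5.1.

*Proof of Theorem 2.1.* We may assume $s<1$. For large $N$, put

$$F=\prod_iF_i^{\lceil Nr_i^2\rceil},\qquad U=\{Fp:\deg p\le N-\deg F\}.$$

Multiplication by $F$ is injective, and $\deg F=Ns+O(1)$. Hence

$$\int\rho_U=\frac1{D_N}\binom{N-\deg F+d}{d}\longrightarrow(1-s)^d.$$

Let $\Omega$ be the set of points satisfying all the distance conditions. If $z\notin\Omega$, then some $F_i$ has a zero $a$ with $|z-a|<r_i$. Every member of $U$ vanishes to order at least $Nr_i^2$ at $a$. Lemma 2.1(b) and Chebyshev's inequality give $\rho_U(z)\to0$. By bounded convergence, $\int_{\mathbb B\setminus\Omega}\rho_U\to0$.

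On the rest of the space, Lemma 2.1(a) gives

$$\int_{\Omega\cup\mathbb B^c}\rho_U\le\int_{\Omega\cup\mathbb B^c}\rho_{\mathcal P_N}\longrightarrow\Pr(Z\in\Omega).$$

This proves the inequality.

For $F_i=z_i$, the conditions $x_i\ge r_i^2$ cut out a translate of $(1-s)\Delta$ from $\Delta$, so equality holds. A complex plank of radius $r$ has size $\pi r^2$. The covering property therefore follows from the equality case $m=1$ and scaling. ∎

The other covering facts that we need are known. The case $k=1$ below is the theorem of Bakaev and Polyanskii (2026). The remaining cases follow from Archimedes' projection theorem, in the spirit of Bezdek and Litvak (2009). Section 5.2 gives short proofs.

**Lemma 2.2 (Real Planks and Cylinders of High Order).** *The covering property holds over $\mathbb R$ when $k=1$ or $k\ge d-2$. It holds over $\mathbb C$ when $k\ge d-1$.*

### 2.3. A Theorem on Complex Cylinders

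We next compare an arbitrary arrangement of complex cylinders with a centred, mutually orthogonal one.

**Definition 2.3 (Monotone Functions).** A function $h:\mathbb C^k\to[0,\infty)$ is *monotone* if $h(y)=H(|y_1|^2,\dots,|y_k|^2)$, where $H$ is Borel and non-decreasing in each argument.

**Theorem 2.2 (Comparison with the Orthogonal Arrangement).** *For $i\le m$, let $B_i$ be a complex $k_i\times d$ matrix with orthonormal rows, let $a_i\in\mathbb C^{k_i}$, and let $h_i$ be monotone on $\mathbb C^{k_i}$. Assume one of the following.*

*(i) $Z$ has a spherical unimodal density on $\mathbb C^d$, $\sum_ik_i\le d$, and $Z^{(1)},\dots,Z^{(m)}$ are disjoint blocks of its coordinates, of sizes $k_1,\dots,k_m$.*

*(ii) $Z$ is standard complex Gaussian, with no restriction on $\sum_ik_i$, and the $Z^{(i)}$ are independent standard complex Gaussian vectors in $\mathbb C^{k_i}$.*

*Then, for every real $c$,*

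$$E\Big(\sum_ih_i(B_iZ-a_i)-c\Big)_+\ \ge\ E\Big(\sum_ih_i(Z^{(i)})-c\Big)_+ .\tag{2}$$

*In particular, in case (ii), for all real $t_1,\dots,t_m$,*

$$\Pr\big(h_i(B_iZ-a_i)>t_i\text{ for all }i\big)\ \ge\ \prod_i\Pr\big(h_i(Z^{(i)})>t_i\big).\tag{3}$$

*Proof.* Eq (3) is Eq (2) for the monotone functions $\mathbb 1\{h_i>t_i\}$, with $c=m-1$. Case (ii) follows from case (i) by appending coordinates to $Z$ and zero columns to each $B_i$. In case (i), mixing and scaling allow us to assume that $Z$ is uniform on $\mathbb B$.

Let $H_i$ correspond to $h_i$ as in Definition 2.3. By monotone convergence, we may assume that $H_i$ is bounded. Its averages over the cubes $x+[0,\eta]^{k_i}$ are continuous and non-decreasing, and tend to $H_i$ almost everywhere as $\eta\to0$. The vectors of squared moduli at which $H_i$ is evaluated have densities. So we may also assume that $H_i$ is continuous.

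The left side of Eq (2) is now continuous in the $B_i$. Since $\sum_ik_i\le d$, a small perturbation makes all their rows jointly linearly independent, while keeping each block orthonormal. We assume that this has been done.

List the coordinates of $B_1z-a_1,\dots,B_mz-a_m$, and complete the list to an affine coordinate system $\ell_1,\dots,\ell_d$ on $\mathbb C^d$. The monomials $\ell^{\mathbf n}$ with $|\mathbf n|\le N$ form a basis of $\mathcal P_N$, which need not be orthogonal. Write $x^{(i)}$ for the $i$th block of a vector $x$, and put

$$S(z)=\sum_ih_i(B_iz-a_i),\qquad \sigma(x)=\sum_iH_i(x^{(i)}),$$

$$\mathcal A=\{\mathbf n:|\mathbf n|\le N,\ \sigma(\mathbf n/N)>c\},\qquad U=\operatorname{span}\{\ell^{\mathbf n}:\mathbf n\in\mathcal A\}.$$

We claim that for each $i$, as $N\to\infty$,

$$\int h_i(B_iz-a_i)\,\rho_U(z)\,dz\ \ge\ \frac1{D_N}\sum_{\mathbf n\in\mathcal A}H_i(\mathbf n^{(i)}/N)-o(1).\tag{Claim 1}$$

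Fix $\varepsilon>0$. By monotonicity and uniform continuity on $[0,1]^{k_i}$, there is $\delta>0$ with the following property. If $x\in[0,1]^{k_i}$ and $y_j\ge\max(x_j-\delta,0)$ for all $j$, then $H_i(y)\ge H_i(x)-\varepsilon$. For $t\ge0$, let

$$U_t=\operatorname{span}\{\ell^{\mathbf n}:\mathbf n\in\mathcal A,\ H_i(\mathbf n^{(i)}/N)>t+\varepsilon\}\subseteq U.$$

Apply Lemma 2.1(c) to $U_t$, using only the functionals in the $i$th block and the exponents $\mathbf n^{(i)}$ that occur in $U_t$. By the choice of $\delta$, the resulting set $G$ lies in $\{h_i(B_iz-a_i)>t\}$. Since $\rho_U\ge\rho_{U_t}$,

$$\int_{\{h_i(B_iz-a_i)>t\}}\rho_U\ \ge\ \frac{\dim U_t}{D_N}-\frac{2k_i}{N\delta^2}.$$

The dimension of $U_t$ is the number of monomials in its definition. Integrating over $0\le t\le\sup H_i$ therefore gives

$$\int h_i(B_iz-a_i)\,\rho_U\ \ge\ \frac1{D_N}\sum_{\mathbf n\in\mathcal A}H_i(\mathbf n^{(i)}/N)-\varepsilon-\frac{2k_i\sup H_i}{N\delta^2}.$$

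As $\varepsilon$ is arbitrary, Claim 1 follows.

Now sum Claim 1 over $i$, and use $0\le\rho_U\le\rho_{\mathcal P_N}$ and $\int\rho_U=|\mathcal A|/D_N$. We obtain

$$\int(S-c)_+\,\rho_{\mathcal P_N}\ \ge\ \int(S-c)\,\rho_U\ \ge\ \frac1{D_N}\sum_{|\mathbf n|\le N}\big(\sigma(\mathbf n/N)-c\big)_+-o(1).$$

By Lemma 2.1(a), the left side tends to the left side of Eq (2). The right side is a Riemann sum for the average of $(\sigma-c)_+$ over $\Delta$. That average is the right side of Eq (2), because $(|Z_j|^2)_{j\le d}$ is uniform on $\Delta$. ∎

### 2.4. A Theorem on Elliptical Unimodal Densities

**Theorem 2.3 (Orders of $\mathcal M$-Undecomposability).** *Let $f$ be an elliptical unimodal density on $\mathbb K^d$ with finite second moments, and let $1\le k\le d$. Then $f$ is $\mathcal M$-undecomposable of order $k$ in the following cases:*

- *$\mathbb K=\mathbb C$ and $k\in\{1,d-1,d\}$;*
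- *$\mathbb K=\mathbb R$ and $k\in\{1,d-2,d-1,d\}$.*

*Conversely, the standard Gaussian density violates the inequality, with two components, for $2\le k\le d-2$ over $\mathbb C$ and for $3\le k\le d-3$ over $\mathbb R$.*

*Proof.* Let $\tilde g_i$ be the image of $g_i$ under $x\mapsto\Sigma_f^{-1/2}(x-\mu_f)$. The product of the $k$ smallest eigenvalues of a positive definite matrix is the least eigenvalue of its $k$th exterior power. Applying this to $\Sigma_{g_i}=\Sigma_f^{1/2}\Sigma_{\tilde g_i}\Sigma_f^{1/2}$ gives

$$V_k(g_i)\ge V_k(f)\,V_k(\tilde g_i).$$

So we may assume that $f$ is spherical unimodal with $\Sigma_f=I$. We must show that $T=\sum_iV_k(g_i)\ge1$.

Let $\lambda_{i1},\dots,\lambda_{ik}$ be the $k$ smallest eigenvalues of $\Sigma_{g_i}$, with orthonormal eigenvectors $u_{ij}$. Put

$$q_i(x)=\frac1k\sum_{j\le k}\frac{|\langle x-\mu_{g_i},u_{ij}\rangle|^2}{\lambda_{ij}}.$$

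Since $E_{g_i}q_i=1$,

$$E_f\min_iq_i\le\sum_i\alpha_iE_{g_i}q_i=1.\tag{4}$$

The set $\{q_i<t\}$ is a $k$-cylinder of size $\omega\,(kt)^{\beta k/2}V_k(g_i)$, where $\omega$ is the volume of the unit ball in $\mathbb K^k$. In the listed cases, the covering property holds by Theorem 2.1 and Lemma 2.2. As $f$ is a mixture of uniform densities on centred balls,

$$\Pr\nolimits_f\big(\min_iq_i<t\big)\le\Pr\nolimits_f\big(|x_1|^2+\dots+|x_k|^2<kt\,T^{2/(\beta k)}\big).$$

Integrating the complementary probabilities gives $E_f\min_iq_i\ge T^{-2/(\beta k)}$. With Eq (4), this proves $T\ge1$.

For the converse, take two disjoint blocks $X',X''$ of coordinates of a standard Gaussian vector. Give each block length 2 over $\mathbb C$, and length 3 over $\mathbb R$. Split the density according to which block has the smaller norm. By symmetry, both components are centred, and their covariance matrices are diagonal and scalar on each block.

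Over $\mathbb C$,

$$E\min(|X'|^2,|X''|^2)=\int_0^\infty(1+t)^2e^{-2t}\,dt=\frac54 .$$

Each component therefore has eigenvalues $5/8$, $1$ and $11/8$, with multiplicities $2$, $d-4$ and $2$. For $2\le k\le d-2$, we get $T=25/32<1$.

Over $\mathbb R$, we have $|X'|^2-|X''|^2=2\langle Y,Y'\rangle$ for independent standard Gaussian vectors $Y,Y'\in\mathbb R^3$. Since $E|\langle Y,Y'\rangle|=4/\pi$, the expected minimum is $3-4/\pi$. The eigenvalues are $1-\frac4{3\pi}$, $1$ and $1+\frac4{3\pi}$, with multiplicities $3$, $d-6$ and $3$. For $3\le k\le d-3$, we get $T=2(1-\frac4{3\pi})^{3/2}<0.88$. ∎

**Remark.** The complex inequality of order 1 has nontrivial equality cases. For $m\le d$, split the standard complex Gaussian according to which of $|Z_1|,\dots,|Z_m|$ is smallest. Each component then has $V_1=1/m$.

**Remark.** For $\mathbb K=\mathbb R$, $k=2$ and $d\ge5$, we can prove only

$$\sum_iV_2(g_i)\ge\frac d{2d-4}\,V_2(f).$$

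Indeed, a planar projection of the uniform law on a sphere of radius $R$ has density at most $(d-2)/(2\pi R^2)$. A union bound gives $\Pr(\min_iq_i<t\mid|x|=R)\le(d-2)tT/R^2$. Hence $E_f\min_iq_i\ge d/\{(2d-4)T\}$, and Eq (4) applies.

### 2.5. The Best Constant at Every Order

For complex Gaussian densities, Theorem 2.2 determines how badly subadditivity can fail.

**Theorem 2.4 (Inequality on Complex Gaussian Densities).** *Let $f$ be a complex Gaussian density on $\mathbb C^d$, and let $1\le k\le d$. Every set of mixture components of $f$ satisfies*

$$\sum_iV_k(g_i)\ge c_kV_k(f),\qquad c_k=\frac{k!\,\Gamma(1+1/k)^k}{k^k}.$$

*For each $k$, no larger constant is valid in all dimensions.*

*Proof.* As before, assume that $f$ is standard, and keep the notation $q_i$ and $T$. Let $\xi$ have the gamma distribution with shape $k$ and unit scale, and put $L(t)=-\log\Pr(\xi>t)$. Then

$$L'(t)=\frac{t^{k-1}/(k-1)!}{\sum_{j<k}t^j/j!}.$$

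Thus $L$ is convex, $L(t)\le t^k/k!$, and $L(t)\sim t^k/k!$ as $t\to0$.

Each $q_i$ has the form $h_i(B_iz-a_i)$ with $h_i$ monotone. The ellipsoid $\{h_i\le t\}$ has the same volume as the ball of squared radius $kt\,V_k(g_i)^{1/k}$. Among sets of a given volume, the centred ball has the greatest Gaussian measure. So Eq (3) gives

$$\Pr\big(\min_iq_i>t\big)\ge\prod_i\exp\big\{-L\big(kt\,V_k(g_i)^{1/k}\big)\big\}\ge\exp\{-(kt)^kT/k!\}.$$

Integrating and using Eq (4), we obtain $1\ge k^{-1}\Gamma(1+1/k)(k!/T)^{1/k}$. This says $T\ge c_k$.

For sharpness, take $d=mk$ and split according to which of $m$ coordinate blocks of length $k$ has the smallest norm. Then $T=m(E\min_i\xi_i/k)^k$, where the $\xi_i$ are independent copies of $\xi$. As $m\to\infty$,

$$m^{1/k}E\min_i\xi_i=\int_0^\infty e^{-mL(tm^{-1/k})}\,dt\longrightarrow(k!)^{1/k}\,\Gamma(1+1/k).$$

Dominated convergence applies because convexity gives $mL(tm^{-1/k})\ge t\,mL(m^{-1/k})$ for $t\ge1$, and $mL(m^{-1/k})\to1/k!$. Hence $T\to c_k$. ∎

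## 3. Applications

### 3.1. Subspace Clustering of Pure Noise

Fitting several affine subspaces lowers the residual even when the population has no clusters. For complex Gaussian noise in sufficiently high dimension, we can compute the largest possible reduction exactly.

**Corollary 3.1.** *Let $Z$ be standard complex Gaussian in $\mathbb C^d$, and let $\Pi_1,\dots,\Pi_m$ be complex affine subspaces of codimension $k$. Then*

$$E\min_i\operatorname{dist}(Z,\Pi_i)^2\ \ge\ \int_0^\infty\Big(e^{-t}\sum_{j<k}\frac{t^j}{j!}\Big)^m dt.$$

*If $d\ge mk$, equality holds for linear subspaces with mutually orthogonal normal spaces. For hyperplanes, the bound is $1/m$.*

*Proof.* Apply Eq (3) with $h_i(y)=|y|^2$ and $t_i=t$, and integrate over $t$. In the orthogonal arrangement, the squared distances are independent gamma variables with shape $k$. ∎

For real hyperplanes and a standard real Gaussian vector $X$, Lemma 2.2 gives $\Pr(\min_i\operatorname{dist}(X,\Pi_i)<t)\le\Pr(|X_1|<mt)$. The mean squared residual is then at least $1/m^2$.

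### 3.2. Upper Tails of Dependent Chi-Square Variables

**Corollary 3.2.** *Let $Q_1,\dots,Q_m$ be of either of the following types.*

- *$Q_i=X^*A_iX$, where $X$ is a centred complex Gaussian vector with arbitrary covariance, and the $A_i$ are Hermitian positive semidefinite.*
- *$Q_i=\operatorname{tr}(A_iW)$, where $W$ is a real central Wishart matrix with arbitrary scale matrix and an even number of degrees of freedom, and the $A_i$ are real symmetric positive semidefinite.*

*Then, for all $t_i$ and all non-decreasing functions $\psi_i\ge0$,*

$$\Pr(Q_i>t_i\text{ for all }i)\ge\prod_i\Pr(Q_i>t_i),\qquad E\prod_i\psi_i(Q_i)\ge\prod_iE\psi_i(Q_i).$$

*Moreover, let $\tilde Q_i$ be independent variables with the same marginal laws. If each $\psi_i(Q_i)$ is integrable and $\phi:\mathbb R\to\mathbb R$ is convex, then*

$$E\phi\Big(\sum_i\psi_i(Q_i)\Big)\ge E\phi\Big(\sum_i\psi_i(\tilde Q_i)\Big).\tag{5}$$

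*Proof.* In the first case, write $X=\Sigma^{1/2}Z$ and diagonalize each $\Sigma^{1/2}A_i\Sigma^{1/2}$ separately. Then $Q_i$ and $\psi_i(Q_i)$ are monotone functions of $B_iZ$ for a unitary matrix $B_i$.

The first inequality is Eq (3). The second follows by applying Eq (3) to the $\psi_i(Q_i)$ and integrating over $t_1,\dots,t_m\ge0$. Eq (2) gives Eq (5) for the functions $\phi(x)=(x-c)_+$. The two sums have equal means, so Eq (5) extends to all convex $\phi$.

In the second case, write $W=\sum_{j\le2\nu}Y_jY_j^T$ and put $X_j=Y_{2j-1}+\mathrm iY_{2j}$. Then $\operatorname{tr}(A_iW)=\sum_{j\le\nu}X_j^*A_iX_j$, which is of the first type. ∎

For example, consider the sample variances of the coordinates in a multivariate normal sample of odd size at least 3. They exceed given thresholds simultaneously with at least the probability they would have under independence, whatever the correlations. With one degree of freedom, the corresponding statement is false (Šidák, 1971).

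### 3.3. Nonlinear Approximation in the Karhunen–Loève Basis

Expand a centred Gaussian vector in a fixed orthonormal basis. After observing the vector, keep its $M$ coefficients of largest modulus. Mallat and Zeitouni (2011) conjectured, for real vectors, that an eigenbasis of the covariance matrix minimizes the mean squared error. Litvak and Tikhomirov (2018) proved this up to an absolute constant factor.

Mallat and Zeitouni proposed to compare with independent coefficients first and then use majorization. An example of van Handel shows that the first step fails over $\mathbb R$; see Litvak and Tikhomirov (2018). Over $\mathbb C$, Eq (5) supplies that step.

**Corollary 3.3.** *Let $X$ be a centred complex Gaussian vector in $\mathbb C^d$, and let $0\le M\le d$. Among all orthonormal bases of $\mathbb C^d$, an eigenbasis of the covariance matrix minimizes the expected squared error of the best $M$-term approximation.*

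*Proof.* For an orthonormal basis $(u_j)$, put $Q_j=|\langle X,u_j\rangle|^2$ and $s_j=EQ_j$. The squared error is the sum of the $d-M$ smallest $Q_j$, which equals

$$\int_0^\infty\Big(\sum_j\mathbb 1\{Q_j>t\}-M\Big)_+dt.$$

By Eq (5), its expectation is at least

$$\Psi(s)=E\min_{|J|=d-M}\sum_{j\in J}s_j\xi_j,$$

where the $\xi_j$ are independent standard exponential variables.

The function $\Psi$ is symmetric and concave. By Schur's theorem, $s$ is a convex combination of permutations of the vector $\lambda$ of covariance eigenvalues. Hence $\Psi(s)\ge\Psi(\lambda)$, and $\Psi(\lambda)$ is the expected error in an eigenbasis. ∎

## 4. Conclusion

We have extended $\mathcal M$-decomposability to the thin directions of a cluster, and reduced it to a partial covering problem for cylinders. Over $\mathbb C$, counting polynomials gives a sharp volume form of the complex plank theorem and a sharp comparison with orthogonal arrangements. These determine the orders of undecomposability and the best dimension-free Gaussian constants. They also give upper-tail inequalities that fail for general real Gaussian forms.

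Two questions are not settled here. The first is whether real elliptical unimodal densities are $\mathcal M$-undecomposable of order 2 when $d\ge5$. This would follow from the covering property for real 2-cylinders, which need not share a complex structure. The second is whether Corollary 3.2 holds for odd degrees of freedom greater than one.

## 5. Appendix

### 5.1. Proof of Lemma 2.1

The functions $e_{\mathbf n}(z)=N^{|\mathbf n|/2}z^{\mathbf n}/\sqrt{\mathbf n!}$ form an orthonormal basis of the entire functions in $L^2(\nu_N)$. The multinomial theorem and the Cauchy–Schwarz inequality give

$$\sum_{|\mathbf n|=j}|e_{\mathbf n}(z)|^2=\frac{(N|z|^2)^j}{j!},\qquad \sum_b|p_b(z)|^2=\max_{p\in U,\ \|p\|\le1}|p(z)|^2.\tag{6}$$

(a) The value of $\int\rho_U$ follows from orthonormality. The second identity in Eq (6) shows that $\rho_U$ does not depend on the basis and increases with $U$. The first gives

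$$\rho_{\mathcal P_N}(z)=\frac{N^d}{\pi^dD_N}\Pr\big(\operatorname{Poi}(N|z|^2)\le N\big).$$

The ratio $N^d/D_N$ is at most $d!$ and tends to $d!$. This proves the uniform bound, and shows that $\rho_{\mathcal P_N}\to(d!/\pi^d)\mathbb 1_{\mathbb B}$ almost everywhere. Scheffé's lemma gives convergence in $L^1$.

(b) Define

$$(\tau_ap)(z)=p(z+a)\,e^{-N\langle z,a\rangle-N|a|^2/2}.$$

This function is entire, and

$$|\tau_ap(z)|^2e^{-N|z|^2}=|p(z+a)|^2e^{-N|z+a|^2}.\tag{7}$$

In particular, $\tau_a$ is an isometry. For $p\in U$, the expansion of $\tau_ap$ contains only terms $e_{\mathbf n}$ with $|\mathbf n|\ge Nr^2$. If $\|p\|\le1$, then Eqs (6) and (7) and the Cauchy–Schwarz inequality give

$$|p(z)|^2e^{-N|z|^2}\le e^{-N|z-a|^2}\sum_{j\ge Nr^2}\frac{(N|z-a|^2)^j}{j!}.$$

Maximizing over $p$ proves the bound.

(c) After a unitary change of coordinates, $\ell_j(z)=z_j-a_j$. Put $a=(a_1,\dots,a_k,0,\dots,0)$. For a unit vector $p\in U$, expand $\tau_ap=\sum_{\mathbf r}c_{\mathbf r}e_{\mathbf r}$. The ideal condition implies that whenever $c_{\mathbf r}\ne0$, some $\mathbf n\in\mathcal N$ satisfies $r_j\ge n_j$ for all $j\le k$.

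The set $G^c-a$ is invariant under separate rotations of the coordinates, so distinct monomials are orthogonal on it. By Eq (7),

$$\int_{G^c}|p|^2\,d\nu_N=\sum_{\mathbf r}|c_{\mathbf r}|^2\int_{G^c-a}|e_{\mathbf r}|^2\,d\nu_N .$$

Fix $\mathbf r$ with $c_{\mathbf r}\ne0$, and a corresponding $\mathbf n$. Under the probability measure $|e_{\mathbf r}|^2d\nu_N$, the variable $N|z_j|^2$ is gamma with shape $r_j+1$. It stochastically dominates a gamma variable with shape $n_j+1\le N+1$. Chebyshev's inequality gives

$$\Pr\big(|z_j|^2<n_j/N-\delta\big)\le\frac{N+1}{N^2\delta^2}\le\frac2{N\delta^2}.$$

On $G^c-a$, at least one of these $k$ events occurs. Hence $\int_{G^c}|p|^2d\nu_N\le2k/(N\delta^2)$. Sum over an orthonormal basis of $U$ and use $\dim U\le D_N$. ∎

### 5.2. Proof of Lemma 2.2

By scaling, it suffices to treat the unit ball.

*Real planks.* Let the planks be $\{|\langle x,u_i\rangle-a_i|<w_i\}$, with $|u_i|=1$. We may assume $w=\sum_iw_i<1$. For $\epsilon\in\{\pm1\}^m$, put $b_\epsilon=\sum_i\epsilon_iw_iu_i$. Following Bang (1951), choose for each $y$ the first $\epsilon$, in a fixed order, that maximizes

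$$\tfrac12|y+b_\epsilon|^2-\sum_i\epsilon_iw_ia_i,$$

and set $x=y+b_\epsilon$. Reversing the sign $\epsilon_j$ cannot increase this quantity, so

$$\epsilon_j(\langle x,u_j\rangle-a_j)\ge w_j\quad\text{for all }j.$$

Thus $x$ is uncovered, and $x$ determines $\epsilon$. The map $y\mapsto x$ is therefore injective. It is a translation on each of finitely many measurable pieces, so it preserves volume.

Let $K_i=(\mathbb B+wu_i)\cap(\mathbb B-wu_i)$ and $K=\sum_i(w_i/w)K_i$. By convexity, $K+b_\epsilon\subseteq\mathbb B$ for every $\epsilon$. So the uncovered part of $\mathbb B$ has volume at least $\operatorname{vol}K$.

The $K_i$ are congruent, and the Brunn–Minkowski inequality gives $\operatorname{vol}K\ge\operatorname{vol}K_1$. Finally, $K_1$ consists of translates of the two caps left by a central plank of half-width $w$.

*Real cylinders with $k\ge d-2$.* Archimedes' theorem states that the uniform law on a sphere in $\mathbb R^{n+2}$ projects to the uniform law on the ball of the same radius in $\mathbb R^n$.

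Let $Y$ consist of the first $k+2$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$. Then $Y$ is spherically symmetric, and its first $d$ coordinates are uniform on $\mathbb B$. Regard the cylinders as subsets of $\mathbb R^{k+2}$ by appending zero columns to their matrices.

Conditionally on $|Y|=R$, every orthogonal projection of $Y$ onto $k$ dimensions is uniform on a ball of volume $\omega R^k$. Cylinders of total size $v$ therefore cover conditional probability at most $\min\{1,v/(\omega R^k)\}$. The central cylinder of size $v$ attains this value for every $R$.

*Complex cylinders with $k\ge d-1$.* These are real $2k$-cylinders in $\mathbb R^{2d}$ with $2k\ge2d-2$, so the preceding case applies. ∎

## References

Arias-de-Reyna, J. (1998). Gaussian variables, polynomials and permanents, *Linear Algebra Appl.*, **285**, 107–114.

Bakaev, E. and Polyanskii, A. (2026). Optimal partial plank coverings, preprint.

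Ball, K. (2001). The complex plank problem, *Bull. London Math. Soc.*, **33**, 433–442.

Bang, T. (1951). A solution of the "plank problem", *Proc. Amer. Math. Soc.*, **2**, 990–993.

Bezdek, K. and Litvak, A. E. (2009). Covering convex bodies by cylinders and lattice points by flats, *J. Geom. Anal.*, **19**, 233–243.

Bradley, P. S. and Mangasarian, O. L. (2000). $k$-plane clustering, *J. Global Optim.*, **16**, 23–32.

Chia, N. and Nakano, J. (2008). $\mathcal M$-decomposability, elliptical unimodal densities, and applications to clustering and kernel density estimation, arXiv:0802.1669.

Demailly, J.-P. (1985). Champs magnétiques et inégalités de Morse pour la $d''$-cohomologie, *Ann. Inst. Fourier*, **35**, 189–229.

Glazyrin, A., Karasev, R. and Polyanskii, A. (2024). Extensions of polynomial plank covering theorems, *Bull. London Math. Soc.*, **56**, 1014–1028.

Kadets, V. (2004). Weak cluster points of a sequence and coverings by cylinders, *Mat. Fiz. Anal. Geom.*, **11**, 161–168.

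Khatri, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds, *Ann. Math. Statist.*, **38**, 1853–1867.

Litvak, A. E. and Tikhomirov, K. (2018). Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis, *Ann. Appl. Probab.*, **28**, 2083–2104.

Mallat, S. and Zeitouni, O. (2011). A conjecture concerning optimality of the Karhunen–Loève basis in nonlinear reconstruction, arXiv:1109.0489.

Ross, J. and Singer, M. (2017). Asymptotics of partial density functions for divisors, *J. Geom. Anal.*, **27**, 1803–1854.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, *Far East J. Theor. Stat.*, **48**, 139–145.

Shiffman, B. and Zelditch, S. (2004). Random polynomials with prescribed Newton polytope, *J. Amer. Math. Soc.*, **17**, 49–108.

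Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.*, **62**, 626–633.

Šidák, Z. (1971). On probabilities of rectangles in multivariate Student distributions: their dependence on correlations, *Ann. Math. Statist.*, **42**, 169–175.
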